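# Limits of Linear SCM Identification under Gaussian Noise and Feedback without Two-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic linear structural causal model (SCM) with Gaussian noise and suitable non-Gaussian confounders is known to be equivalent to at most $n!$ acyclic SCMs, where $n$ is the number of observed variables, and to be unique given its graph. We ask how much of this survives when acyclicity is weakened to the absence of two-cycles, for SCMs that are uniquely solvable but not necessarily stable. We show that *(i)* on a nonempty open set of noise covariances, $2^{n^2/72-O(n)}$ equivalent SCMs share one graph, and they realize every sign pattern on $n^2/72-O(n)$ direct effects. The order $n^2$ in the exponent is optimal for finite classes. We also show that *(ii)* the equivalent SCMs on a graph with $e$ edges form a set of dimension at most $e/2$, and *(iii)* the constant $1/2$ is optimal, even if all directed cycles below any fixed length are excluded and the noise variances are known. The lower bounds hold for arbitrary confounders. The upper bounds hold once the confounding term is identified.

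## 1 Introduction

Predicting the result of an intervention requires the equations of a structural causal model (SCM), whereas observational data reveal only a distribution. The SCMs that produce the same distribution form an *equivalence class*. Its size measures how much must be supplied by experiments or prior knowledge.

Sanjaroon & Ramazi (2025) studied this class for the linear SCM $\underline X:=A\underline X+B\underline H+C\underline Z$ with Gaussian noise $\underline Z$. They assumed that the confounders $\underline H$ are independent, have no Gaussian component, and act through linearly independent vectors. The class then contains at most $n!$ SCMs, and only one for each causal order.

Their graphs are acyclic, but the condition in their counting lemma is pairwise: of two opposite matrix entries, at least one is zero. For $A$, this says that no two variables are direct causes of each other. It permits longer feedback loops while leaving no more free parameters than a covariance matrix has. One may therefore hope that the identifiability results extend to it. This paper measures how badly that extension fails.

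### 1.1 Related literature on linear SCMs with feedback

The closest work is that of Améndola et al. (2020). They showed that Gaussian models on graphs without two-cycles have the expected dimension, so that generic parameters are finitely identifiable. Drton et al. (2011) showed that a directed cycle rules out injectivity of the parametrization, and that a single cycle of length at least three leaves up to two solutions. Disjoint triangles thus give $2^{\lfloor n/3\rfloor}$ solutions on one graph. Foygel et al. (2012) computed algebraic degrees of identifiability for small graphs. We know of no earlier superexponential lower bound on the number of isolated real solutions for a fixed graph without two-cycles.

Equivalent Gaussian models differ by an orthogonal transformation. This fact underlies the graph equivalence theory of Ghassami et al. (2020) and the identification of structural vector autoregressions (Rubio-Ramírez et al., 2010). In the latter setting, Bacchiocchi & Kitagawa (2020) gave a Bézout bound of the form $2^{O(n^2)}$ on the number of isolated solutions. Brandt et al. (2017) computed the degree of $SO(n)$, which counts complex solutions under generic linear restrictions. Here the solutions must be real and the restrictions are zeros in prescribed positions.

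With non-Gaussian noise and no confounders, equivalent cyclic models differ by a permutation of the equations, so there are at most $n!$ of them (Lacerda et al., 2008). Dai et al. (2026) treat the non-Gaussian case with latent variables. Jahn et al. (2025) give lower bounds for Markov equivalence classes, which count graphs rather than parameters.

### 1.2 Contribution

*(1)* We construct a graph without two-cycles that carries $2^{n^2/72-O(n)}$ equivalent SCMs for an open set of covariances (Theorem 1). The proof uses the degeneration of matrix multiplication into independent scalar products due to Strassen (1987). *(2)* We show that the equivalent SCMs on a graph with $e$ edges form a set of dimension at most $e/2$ (Theorem 2). *(3)* We attain this bound asymptotically on graphs without short directed cycles (Theorem 3). The proof uses low-rank *fooling-set matrices* from communication complexity (Dietzfelbinger et al., 1996; Friesen et al., 2015). *(4)* We show that the bound $n!$ does survive on another open set of covariances (Proposition 2).

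Section 2 formulates the problem. Sections 3 and 4 treat finite and infinite classes. Section 5 compares the structural assumptions, Section 6 gives the graph construction and examples, and Section 7 concludes. The proofs are in the appendix.

## 2 System model and preliminaries

### 2.1 Notations

Random vectors are underlined. We write $I$ for an identity matrix, $J$ for an all-ones matrix and $\otimes$ for the Kronecker product. The cyclic shift $R_g$ is the $g\times g$ matrix with ones in positions $(s,s+1)$, $s\in\mathbb Z_g$, and zeros elsewhere. Throughout, $d=\binom n2$. "Almost every" refers to Lebesgue measure. The dimension of a semialgebraic set is the largest dimension of a smooth manifold contained in it.

### 2.2 Problem formulation

Consider the SCM
$$\underline X:=A\underline X+B\underline H+C\underline Z. \tag{1}$$
The matrix $A\in\mathbb R^{n\times n}$ has zero diagonal, $I-A$ is invertible, and $C$ is diagonal with positive diagonal entries. The noise $\underline Z\sim\mathcal N(0,I)$ is independent of the confounder vector $\underline H$, whose length and distribution are arbitrary. The unique solution of (1) is
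$$\underline X=M\underline H+Q\underline Z,\qquad M=(I-A)^{-1}B,\quad Q=(I-A)^{-1}C.$$
We call $\Sigma=QQ^\top$ the *noise covariance*. We impose no stability condition on $A$.

**Definition 1 (Graph of an SCM)** *The graph of (1) has an edge $j\to i$ when the direct effect $A_{ij}$ is nonzero. A graph is* oriented *if it has no two-cycle. It is a* tournament *if each pair of nodes is joined by exactly one edge.*

**Definition 2 (Equivalence)** *Two SCMs are equivalent if they have the same $\underline H$, the same $M$ and the same distribution of $\underline X$.*

**Remark 1** Our lower bounds remain valid if only the distribution of $\underline X$ is required to agree, since this can only enlarge the class. Under the confounder assumptions of Sanjaroon & Ramazi (2025), the two notions coincide up to the order and signs of the confounders. The step of their proof that recovers $M$ and the law of $\underline H$ does not use the graph; see also Forré (2026, Section 6.2). Our proofs do not depend on this fact.

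The characteristic function of $M\underline H$ is nonzero near the origin. Hence two SCMs with the same $M$ and $\underline H$ are equivalent exactly when they have the same $\Sigma$. The matrix $W=C^{-1}(I-A)$ has positive diagonal and satisfies
$$W^\top W=\Sigma^{-1}. \tag{2}$$
Conversely, each solution of (2) with positive diagonal gives exactly one equivalent SCM:
$$C=\operatorname{diag}(W_{11},\dots,W_{nn})^{-1},\qquad A=I-CW,\qquad B=(I-A)M. \tag{3}$$
We therefore identify an SCM with its matrix $W$.

**Definition 3 (Equivalence classes)** *For a directed graph $G$, let $L_G$ be the space of matrices $W$ with $W_{ij}=0$ unless $i=j$ or $j\to i$ is an edge of $G$. The class for the known graph $G$ is*
$$\mathcal E_G(\Sigma)=\{W\in L_G:\ W^\top W=\Sigma^{-1},\ W_{ii}>0\text{ for all }i\}.$$
*The full class $\mathcal E(\Sigma)$ is the union of these sets over all oriented graphs, or equivalently over the $2^d$ tournaments.*

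## 3 Linear SCMs with finite equivalence classes

We begin with upper bounds, which follow from standard tools. Generic finiteness and the use of Bézout's theorem go back to the works cited in Section 1.1.

**Proposition 1**

1. *For almost every $\Sigma$, we have $|\mathcal E_G(\Sigma)|\le 2^d$ for every oriented $G$, and $n!\le|\mathcal E(\Sigma)|\le4^d$.*
2. *For every $\Sigma$, if $G$ has $e$ edges and $\mathcal E_G(\Sigma)$ is finite, then $|\mathcal E_G(\Sigma)|\le3^e$. If $\mathcal E(\Sigma)$ is finite, then $|\mathcal E(\Sigma)|\le6^d$.*

The main result of this section shows that a quadratic exponent is needed even when the graph is known.

**Theorem 1** *Let $n\ge9$, $N=\lfloor (n-3)/6\rfloor$ and $\tau=\lceil N^2/2\rceil$. There exist a tournament $G$ on $n$ nodes, a set of $\tau$ edges of $G$, and a nonempty open set $\mathcal U$ of positive definite matrices with the following property. For every $\Sigma\in\mathcal U$ and every assignment of signs to these edges, some SCM in $\mathcal E_G(\Sigma)$ has graph exactly $G$ and direct effects of the assigned signs. In particular,*
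$$|\mathcal E_G(\Sigma)|\ge2^{\tau}=2^{n^2/72-O(n)}\qquad\text{for all }\Sigma\in\mathcal U.$$

Thus the distribution and the graph can leave the signs of a constant fraction of all direct effects unconstrained. Since $\mathcal U$ is open, small perturbations of the parameters do not remove the ambiguity.

A cycle supplies one binary ambiguity, but only linearly many cycles fit on disjoint sets of variables. Quadratically many cycles must share variables, and they then interact through the product $W^\top W$. The proof places the coefficients on different scales so that these interactions are all of lower order.

When the graph is unknown, the size of the class varies widely with $\Sigma$.

**Proposition 2**

1. *For almost every $\Sigma$ in a neighborhood of $I$, we have $|\mathcal E(\Sigma)|\ge2^d$.*
2. *There is a nonempty open set of matrices $\Sigma$ for which every SCM in $\mathcal E(\Sigma)$ is acyclic, so that $|\mathcal E(\Sigma)|\le n!$.*

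Part 1 is a direct consequence of the Jacobian computation of Améndola et al. (2020). It supplies only one SCM per tournament, so it does not address the known-graph problem of Theorem 1.

**Corollary 1** *The largest size of a finite class on $n$ variables is $2^{\Theta(n^2)}$, both for $\mathcal E(\Sigma)$ and for $\mathcal E_G(\Sigma)$ with $G$ oriented.*

## 4 Linear SCMs with infinite equivalence classes

For exceptional covariances the class can be infinite, and we measure it by its dimension. The following bound requires no genericity and allows two-cycles.

**Theorem 2** *For every directed graph $G$ with $e$ edges and every positive definite $\Sigma$,*
$$\dim\mathcal E_G(\Sigma)\le e/2.$$

Equality holds when all $n(n-1)$ edges are allowed, because $W$ can then be multiplied on the left by any rotation near $I$. That example is full of two-cycles, and generic parameters on an oriented graph have a finite class. Nevertheless, excluding short cycles does not improve the constant.

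**Theorem 3** *Fix $g\ge3$ and let $\theta=\log(g-1)/\log g<1$. For all large $n$, there exist a graph $G$ on $n$ nodes with no directed cycle of length less than $g$, and a covariance $\Sigma$, such that*

1. *$G$ has $e=n^2/g+O(n^{1+\theta})$ edges, and*
2. *the SCMs in $\mathcal E_G(\Sigma)$ with graph exactly $G$ and with $C=I$ form a set of dimension at least $e/2-O(n^{1+\theta})$.*

*The implied constants depend only on $g$.*

Taking $g=3$ gives bounds in terms of $n$ alone.

**Corollary 2** *On $n$ variables,*
$$\frac{n^2}{6}-O(n^{1.64})\ \le\ \max_\Sigma\ \dim\mathcal E(\Sigma)\ \le\ \frac{n(n-1)}4 .$$

## 5 Comparison of identifiability results for different structural assumptions

**Remark 2 (Known graph)** Consider an SCM whose graph is known and has $e$ edges.

- **Acyclic graph:** the SCM is unique in its class.
- **No two-cycles:** a finite class can have $2^{\Theta(n^2)}$ members, and an infinite class can have dimension $(1/2-o(1))e$.
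- **Arbitrary graph:** the dimension can equal $e/2$ and is never larger.

**Remark 3 (The bound $n!$)** Lemma 7 of Sanjaroon & Ramazi (2025) bounds by $n!$ the number of factorizations $QQ^\top$ of a positive definite matrix with $Q_{ij}Q_{ji}=0$ for $i\ne j$. Its proof takes $Q$ to be triangular after reordering, which is correct for the acyclic models they study. Under the pairwise condition alone the lemma is false. Taking $Q=W^\top$ turns each of our lower bounds into a lower bound on the number of such factorizations of $\Sigma^{-1}$. Their count of acyclic SCMs is unaffected.

## 6 Constructing the graph and numerical examples

Algorithm 1 builds the graph of Theorem 1. It first chooses the *free* positions of an auxiliary matrix, and then permutes the rows.

---

**Algorithm 1:** The tournament of Theorem 1

**Require:** $n\ge9$

1. Set $N=\lfloor(n-3)/6\rfloor$. Label $6N+3$ nodes by $(i,s)$, where $-N\le i\le N$ and $s\in\mathbb Z_3$. The three nodes with first label $i$ form *block* $i$. Order the remaining *extra* nodes arbitrarily.
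2. Set $F_{ii}=\{0,2\}$. For $i<j$, set $F_{ij}=\emptyset$ and $F_{ji}=\mathbb Z_3$.
3. For every *zero-sum triple*, meaning $i<j<l$ with $i+j+l=0$, overwrite
$$F_{ij}=F_{jl}=\{0\},\qquad F_{ji}=F_{lj}=\{0,2\},\qquad F_{li}=\{1\},\qquad F_{il}=\{1,2\}.$$
4. Declare position $((i,s),(j,t))$ free if $t-s\in F_{ij}$. For an extra node $a$, declare $(a,b)$ free unless $b$ is a later extra node. No other position is free.
5. Put $(i,s)^+=(i,s+1)$, and $a^+=a$ for extra nodes.

**Return** the graph with an edge $b\to a$ whenever $a\ne b$ and $(a^+,b)$ is free.

---

Step 3 is well defined because two blocks belong to at most one zero-sum triple.

The failures of identifiability already appear for small $n$.

**Example 1 (More than $3!$ SCMs)** Let $n=3$ and $\Sigma^{-1}=3I+2J$. Neither $\Sigma$ nor its inverse has a zero entry, so the six causal orders give six distinct acyclic SCMs. Equation (2) is also solved by
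$$W_1=2I+R_3,\qquad W_2=I+2R_3,$$
and by their transposes. The class therefore has at least ten members. With one confounder and $M=(1,1,1)^\top$, the matrices $W_1$ and $W_2$ give
$$X_i:=-\tfrac12X_{i+1}+\tfrac32H+\tfrac12Z_i\qquad\text{and}\qquad X_i:=-2X_{i+1}+3H+Z_i,\qquad i\in\mathbb Z_3.$$

**Example 2 (A continuum on six variables)** Let $\Sigma^{-1}=(3I+2J)\otimes I_2$. For a rank-one orthogonal projection $\Pi$ of $\mathbb R^2$, write $I+\Pi=OT$, where $O$ is orthogonal and $T$ is upper triangular with positive diagonal. Set
$$W=(I\otimes O^\top)\big(W_1\otimes\Pi+W_2\otimes(I-\Pi)\big). \tag{4}$$
Since $\Pi(I-\Pi)=0$, this matrix solves (2). It equals $I\otimes T+R_3\otimes O^\top(2I-\Pi)$, so its diagonal is positive and its graph is oriented. The identity $T^\top T=I+3\Pi$ shows that different projections give different SCMs. Hence $\mathcal E(\Sigma)$ is infinite.

**Example 3 (Isolated variables)** Let $P$ be the $7\times7$ matrix with $P_{ab}=1$ if $b-a\in\{1,2,4\}$ modulo $7$, and $P_{ab}=0$ otherwise. Then $P+P^\top=J-I$ and $P^\top P=2I+J$, so $(I-P)/2$ is orthogonal. Using $W_1=I$ and $W_2=(I-P)/2$ in (4) gives the orthogonal matrices
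$$\tfrac12\big(I\otimes T-P\otimes O^\top(I-\Pi)\big).$$
Their graphs are oriented. Thus the SCM on 14 variables with $A=0$ and $C=I$, which is unique among acyclic SCMs, has infinitely many equivalents without two-cycles.

## 7 Conclusion

Under Gaussian noise, the absence of two-cycles cannot replace acyclicity. Even with a known graph, a finite class can contain $2^{\Theta(n^2)}$ SCMs on an open set of covariances. At exceptional covariances, asymptotically half of the edge parameters can vary freely, and this fraction is optimal.

Two constants remain undetermined. For generic covariances and a known graph, the largest coefficient of $n^2$ in the exponent lies between $1/72$ and $1/2$. For the largest dimension, the coefficient of $n^2$ lies between $1/6$ and $1/4$. The constructions in Theorems 1 and 3 use large feedback gains, and we make no claim that these lower bounds hold for stable SCMs or for most covariances.

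## A Appendix

Write $K=\Sigma^{-1}$. Inversion is a diffeomorphism of the positive definite cone, so it preserves open sets and null sets. Let $\psi_G(W)=W^\top W$, viewed as a map from $L_G$ to the symmetric matrices. For a tournament, both spaces have dimension $n+d$.

**Proof of Proposition 1.** *(Part 1)* By Sard's theorem, almost every $K$ is a regular value of $\psi_G$ for every tournament $G$. The real solutions of $\psi_G(W)=K$ are then nonsingular solutions of $n+d$ quadratic equations in $n+d$ unknowns. By Bézout's theorem there are at most $2^{n+d}$ of them. Changing the signs of rows produces $2^n$ solutions from each member of $\mathcal E_G(\Sigma)$, and different members produce disjoint sets. Hence $|\mathcal E_G(\Sigma)|\le2^d$. Every oriented graph lies in one of the $2^d$ tournaments, which gives both upper bounds.

For each order of the variables, Cholesky factorization is a diffeomorphism from the positive definite cone onto the triangular matrices with positive diagonal. For almost every $K$, each of the $n!$ triangular solutions therefore has no zero in its triangle. These solutions are distinct.

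*(Part 2)* By (3), the set $\mathcal E_G(\Sigma)$ is in bijection with the set of matrices $A$ supported on $G$ for which $(I-A)\Sigma(I-A)^\top$ is diagonal. Indeed, this diagonal is positive because no row of $I-A$ vanishes, and it determines $C^2$. The latter set is defined by polynomials of degree at most two in $\mathbb R^e$. For $e\geq 1$, such a set has at most $2\cdot3^{e-1}$ connected components (Milnor, 1964). The case $e=0$ is trivial. Summing over tournaments gives $6^d$. $\square$

For Theorem 1, call a pair $\{a,b\}$ of distinct nodes *double*, *single* or *empty* according to whether two, one or none of the positions $(a,b)$ and $(b,a)$ are free in Algorithm 1.

**Lemma 1** *The construction in Algorithm 1 has the following properties.*

1. *The returned graph is a tournament. All positions $(a,a)$ and $(a^+,a)$ are free, and all pairs within a block are single.*
2. *For a zero-sum triple $i<j<l$, the double pairs among its nine nodes are the edges of the cycle*
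$$(i,0),(j,0),(l,0),(i,1),(j,1),(l,1),(i,2),(j,2),(l,2). \tag{5}$$
*The empty pairs among these nodes are the pairs at distance two on this cycle. Every double or empty pair arises in this way from exactly one triple.*
3. *There are $\lceil N^2/2\rceil$ zero-sum triples.*

**Proof.** The edge $(j,t)\to(i,s)$ is present when $t-s\in F_{ij}+1$. The reverse edge is present when $t-s\in-(F_{ji}+1)$. For two different blocks, taken in a suitable order, there are three cases. The last three columns below list values of $t-s$.

| $F_{ij}$ | $F_{ji}$ | $F_{ij}+1$ | $-(F_{ji}+1)$ | double | single | empty |
|---|---|---|---|---|---|---|
| $\emptyset$ | $\mathbb Z_3$ | $\emptyset$ | $\mathbb Z_3$ | none | all | none |
| $\{0\}$ | $\{0,2\}$ | $\{1\}$ | $\{0,2\}$ | $0$ | $1$ | $2$ |
| $\{1\}$ | $\{1,2\}$ | $\{2\}$ | $\{0,1\}$ | $1$ | $2$ | $0$ |

In every case the third and fourth columns partition $\mathbb Z_3$, so exactly one of the two edges is present. Within a block, $F_{ii}=\{0,2\}$ makes $(a,a)$ and $(a^+,a)$ free, makes all pairs single, and produces a directed triangle. A pair containing an extra node is single and carries exactly one edge. This proves Part 1.

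In a zero-sum triple, the ordered pairs $(i,j)$ and $(j,l)$ follow the second row of the table, and $(l,i)$ follows the third. The double pairs are therefore
$$\{(i,s),(j,s)\},\qquad\{(j,s),(l,s)\},\qquad\{(l,s),(i,s+1)\}.$$
The empty pairs are
$$\{(i,s),(j,s-1)\},\qquad\{(j,s),(l,s-1)\},\qquad\{(l,s),(i,s)\}.$$
Pairs of blocks that lie in no zero-sum triple follow the first row. This proves Part 2.

There are $3N^2+3N+1$ ordered solutions of $i+j+l=0$ in $\{-N,\dots,N\}$. Of these, $1+6\lfloor N/2\rfloor$ have a repeated entry. Subtracting and dividing by six gives $N(N+1)/2-\lfloor N/2\rfloor=\lceil N^2/2\rceil$. $\square$

The next lemma is a form of the two-solution phenomenon for a cycle (Drton et al., 2011).

**Lemma 2** *The system*
$$p_t+q_{t+1}=1,\qquad p_tq_t=-2,\qquad t\in\mathbb Z_9,$$
*has the constant solutions $(p_t,q_t)=(2,-1)$ and $(p_t,q_t)=(-1,2)$. Its Jacobian is invertible at both.*

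**Proof.** Substitution verifies both solutions. At a constant solution $(p,q)$, a vector in the kernel of the Jacobian satisfies $\dot p_t+\dot q_{t+1}=0$ and $q\dot p_t+p\dot q_t=0$. Hence $\dot p_{t+1}=(p/q)\dot p_t$. Since $(p/q)^9\ne1$, all $\dot p_t$ vanish, and then so do all $\dot q_t$. $\square$

**Proof of Theorem 1.** Let $G$ be the tournament of Algorithm 1. Given a matrix $V$ supported on the free positions, define $W$ by $W_{ab}=V_{a^+b}$. By Lemma 1, this is a linear bijection onto $L_G$. It only permutes rows, so $W^\top W=V^\top V$. We construct $2^\tau$ matrices $V$ near $I$ with the same value of $V^\top V$.

**Step 1 (scales).** For block labels $i,j$, put
$$u(i,j)=12N^2+i^2+j^2+4ij,\qquad v(i,j)=24N^2+i^2+j^2-2(i+j)^2.$$
Since $|i|,|j|\le N$,
$$10N^2\le u(i,j)\le18N^2,\qquad v(i,j)\le26N^2. \tag{6}$$
For every block label $h$, expansion gives
$$u(h,i)+u(h,j)=v(i,j)+2(i+j+h)^2. \tag{7}$$
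This identity is Strassen's device. It makes a single term dominate in an entry of a matrix product.

Give a free position $(a,b)$ the weight $w_{ab}=u(i,j)$ if $\{a,b\}$ is a double pair between blocks $i$ and $j$. Give every other free position, including the diagonal ones, the weight $19N^2$. Set $V=I+\Delta$, where
$$\Delta_{ab}=\varepsilon^{w_{ab}}x_{ab}$$
at the free positions and $\Delta_{ab}=0$ elsewhere. There are $n+d$ unknowns $x_{ab}$, and
$$(V^\top V-I)_{ab}=\Delta_{ab}+\Delta_{ba}+\sum_c\Delta_{ca}\Delta_{cb}. \tag{8}$$
Let $\Phi_{ab}(\varepsilon,x)$ be (8) divided by $\varepsilon^{\nu_{ab}}$, where $\nu_{ab}$ is given in the following table.

| type of $\{a,b\}$ | $\nu_{ab}$ | $\Phi_{ab}(0,x)$ | target $y_{ab}$ |
|---|---|---|---|
| $a=b$ | $19N^2$ | $2x_{aa}$ | $2$ |
| single, with $(a,b)$ free | $19N^2$ | $x_{ab}$ | $1$ |
| double, in blocks $i,j$ | $u(i,j)$ | $x_{ab}+x_{ba}$ | $1$ |
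| empty, in blocks $i,j$ | $v(i,j)$ | $x_{ca}x_{cb}$ | $-2$ |

In the last row, $c$ is the common neighbor of $a$ and $b$ on their cycle (5).

**Step 2 (the limit).** We show that $\Phi$ is polynomial in $(\varepsilon,x)$ and has the stated values at $\varepsilon=0$.

By (6), every nonzero product in (8) has degree at least $20N^2$ in $\varepsilon$. This exceeds $\nu_{ab}$ in the first three rows of the table, so only the linear terms survive there.

Now let $\{a,b\}$ be empty, with $a$ in block $i$ and $b$ in block $j$. The linear terms in (8) vanish. If either $\{c,a\}$ or $\{c,b\}$ is not a double pair, then the product $\Delta_{ca}\Delta_{cb}$ is zero or has degree at least
$$19N^2+10N^2>v(i,j).$$
If both pairs are double and $c$ lies in block $h$, then by (7) the degree is $v(i,j)+2(i+j+h)^2$. This exceeds $v(i,j)$ unless $h=-i-j$, which is the third block of the triple containing $i$ and $j$. By Lemma 1, exactly one node of that block forms a double pair with both $a$ and $b$, namely their common neighbor on (5). This gives the last row.

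**Step 3 (solving the limit).** Consider the system $\Phi(0,x)=y$. The first two rows of the table set every diagonal or single unknown to $1$. By Lemma 1, the remaining equations split into $\tau$ systems with disjoint sets of unknowns, one for each zero-sum triple.

List the cycle (5) of a triple as $(c_t)_{t\in\mathbb Z_9}$, and put $p_t=x_{c_tc_{t+1}}$ and $q_t=x_{c_tc_{t-1}}$. The system of this triple is then the one in Lemma 2. Choosing one of the two constant solutions for each triple gives $2^\tau$ solutions of $\Phi(0,x)=y$. At each of them, all coordinates are nonzero and the Jacobian in $x$ is block diagonal with invertible blocks.

**Step 4 (returning to SCMs).** By the implicit function theorem, all $2^\tau$ solutions extend to solutions of $\Phi(\varepsilon,x)=y$ for small $\varepsilon$. Fix $\varepsilon>0$ so small that the Jacobians remain invertible, the signs of all coordinates are unchanged, and each $V$ is invertible. All the resulting matrices satisfy $V^\top V=K_0$, where
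$$(K_0-I)_{ab}=\varepsilon^{\nu_{ab}}y_{ab}.$$
In particular, $K_0$ is positive definite.

For fixed $\varepsilon$, the maps $\Phi(\varepsilon,\cdot)$ and $\psi_G$ differ by invertible affine changes of coordinates. Hence $\psi_G$ is a local diffeomorphism at each of the $2^\tau$ matrices $W$. Every $K$ in a small open neighborhood of $K_0$ therefore has $2^\tau$ preimages with the same sign patterns as these matrices. Let $\mathcal U$ be the set of inverses of such $K$.

Each preimage is nonzero in every allowed position, so its graph is exactly $G$. Its diagonal entry $W_{aa}=V_{a^+a}$ comes from a single pair or from the diagonal of $V$, so it is positive. Thus $W\in\mathcal E_G(K^{-1})$.

Finally, for each triple select the edge $(j,0)\to(i,2)$. Its entry in $W$ is $V_{(i,0),(j,0)}$, whose sign is that of $p_0\in\{2,-1\}$. These signs were chosen independently in Step 3. Since $A_{ab}=-W_{ab}/W_{aa}$ for $a\neq b$, the direct effects on the selected edges take all $2^\tau$ sign patterns. $\square$

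**Proof of Proposition 2.** *(Part 1)* For a tournament $G$, the derivative of $\psi_G$ at $I$ is the bijection $\Delta\mapsto\Delta+\Delta^\top$. Hence every $K$ near $I$ has a preimage near $I$ in each of the $2^d$ spaces $L_G$. Each $\psi_G$ is a local diffeomorphism, so for almost every such $K$ these preimages are nonzero in all allowed positions. They then have different graphs.

*(Part 2)* Consider $n\times n$ matrices $U$, with rows indexed by $0,\dots,n-1$, in which every $z\times z$ submatrix of the first $z$ rows is invertible for $1\le z\le n$. The Vandermonde matrix $U_{lj}=j^l$ has this property, and so does every matrix in some compact neighborhood $\mathcal V$ of it. For $U\in\mathcal V$ and $0<\varepsilon<1$, put
$$\Lambda=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1}),\qquad K=U^\top\Lambda^2U.$$

Suppose that $W\in L_G$ solves (2) for a tournament $G$. Then $W=O\Lambda U$ for an orthogonal matrix $O$. Row $i$ of $W$ has $z_i$ prescribed zeros, where $\sum_iz_i=d$. For each of the corresponding columns $j$,
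$$\sum_{l<z_i}O_{il}\varepsilon^lU_{lj}=-\sum_{l\ge z_i}O_{il}\varepsilon^lU_{lj}.$$
Solving these $z_i$ equations gives $|O_{il}|\varepsilon^l\le\kappa\varepsilon^{z_i}$ for $l<z_i$, where $\kappa$ depends only on $\mathcal V$. Thus $|O_{il}|\le\kappa\varepsilon$ whenever $l<z_i$.

Fix $\varepsilon$ with $n!\,\kappa\varepsilon<1$. Since $|\det O|=1$, some term of the determinant avoids all these small entries. In other words, there is a bijection $i\mapsto l(i)$ onto $\{0,\dots,n-1\}$ with $l(i)\ge z_i$ for all $i$. Both sides sum to $d$, so $z_i=l(i)$. The in-degrees of $G$ are therefore $0,1,\dots,n-1$. Repeatedly removing the node of in-degree zero shows that $G$ is acyclic. Each of the $n!$ acyclic tournaments admits exactly one solution with positive diagonal, by uniqueness of the Cholesky factorization.

The map $U\mapsto U^\top\Lambda^2U$ is a submersion on invertible matrices. It therefore maps the interior of $\mathcal V$ onto a nonempty open set. $\square$

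**Proof of Corollary 1.** The upper bounds are in Proposition 1. For almost every $\Sigma$ in the open sets of Theorem 1 and Proposition 2, Part 1, the classes are finite by Proposition 1. This gives the lower bounds. $\square$

**Proof of Theorem 2.** Let $\dot W$ be tangent at $W$ to a smooth manifold contained in $\mathcal E_G(\Sigma)$. Differentiating (2) gives $\dot W^\top W+W^\top\dot W=0$, so $\dot WW^{-1}$ is skew-symmetric. It therefore suffices to bound the dimension of
$$\mathcal S=\{S:\ S^\top=-S,\ SW\in L_G\}.$$

Let $e_i$ be the number of parents of node $i$. Consider the row vectors $\xi$ for which $\xi W$ is supported on $i$ and its parents. They form a space of dimension $e_i+1$, which contains the $i$th unit vector because $W\in L_G$. The condition $\xi_i=0$ thus defines a subspace of dimension $e_i$. Row $i$ of every $S\in\mathcal S$ lies in this subspace.

We finish with a linear version of Shearer's counting argument (Chung et al., 1986). The functionals $S\mapsto S_{ij}$, $i<j$, span the dual of $\mathcal S$. Choose a basis among them, and regard it as a set of unordered pairs. The chosen functionals whose pairs contain $i$ are linearly independent and depend only on row $i$, so there are at most $e_i$ of them. Summing over $i$ counts each chosen pair twice. Hence
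$$2\dim\mathcal S\le\sum_ie_i=e.\qquad\square$$

For Theorem 3, we need a sparse matrix of low rank with unit diagonal and no short cycles. For $g=3$ this is a fooling-set matrix. Tensor powers are a standard way to obtain such matrices of low rank (Dietzfelbinger et al., 1996).

**Lemma 3** *Let $g\ge3$, $m\ge2$ and $\theta=\log(g-1)/\log g$. There is an $m\times m$ matrix $D$ with unit diagonal whose off-diagonal support has no directed cycle of length less than $g$. Its rank and the number of nonzero entries in each row are at most $(g-1)m^\theta$.*

**Proof.** Let $t=\lceil\log_gm\rceil$, and index the matrix $(I-R_g)^{\otimes t}$ by $\mathbb Z_g^t$. It has unit diagonal and rank $(g-1)^t$. Its entry $(a,b)$ is nonzero exactly when $b-a\in\{0,1\}^t$, so each row has $2^t$ nonzero entries.

Along a directed cycle, these differences are nonzero and sum to zero modulo $g$. In some coordinate their integer sum is a positive multiple of $g$. The cycle therefore has length at least $g$.

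Let $D$ be any $m\times m$ principal submatrix. The bounds follow from $2^t\le(g-1)^t\le(g-1)m^\theta$. $\square$

**Proof of Theorem 3.** Let $m=\lfloor n/g\rfloor$. We use $gm$ variables and leave the others isolated with unit noise variance. Take $D$ from Lemma 3, and let $r$ be its rank. Fix $\lambda$ larger than the operator norm of $D$, and put
$$W_0=I_g\otimes D+\lambda R_g\otimes I_m.$$
This matrix is invertible because $R_g\otimes I_m$ is orthogonal. Let $\Sigma=(W_0^\top W_0)^{-1}$.

The group $\Gamma=\{O\in SO(m):OD=D\}$ consists of the rotations that fix the column space of $D$ pointwise. It is isomorphic to $SO(m-r)$. For $(O_1,\dots,O_g)\in\Gamma^g$, set
$$W=\operatorname{diag}(O_1,\dots,O_g)\,W_0.$$
Then $W^\top W=\Sigma^{-1}$. Every diagonal block of $W$ equals $D$, its block $(s,s+1)$ equals $\lambda O_s$ with indices modulo $g$, and its other blocks vanish. In particular, $W$ has unit diagonal, so $C=I$. These matrices form an embedded copy of $\Gamma^g$, whose dimension is
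$$\delta=g\binom{m-r}{2}\ge\frac{n^2}{2g}-O(n^{1+\theta}).$$

Let $G$ consist of the edges whose entries are not identically zero on this family. The entries are analytic functions on the connected manifold $\Gamma^g$. Hence the members with graph exactly $G$ form a dense open subset, which also has dimension $\delta$.

A directed cycle of $G$ within one block has length at least $g$ by Lemma 3. A directed cycle that leaves a block must pass through all $g$ blocks, so it too has length at least $g$.

Counting possible nonzero entries and applying Theorem 2 gives
$$2\delta\le e\le gm^2+g(g-1)m^{1+\theta}\le\frac{n^2}{g}+O(n^{1+\theta}).$$
Together with the lower bound on $\delta$, this proves both parts. $\square$

**Proof of Corollary 2.** The lower bound is Theorem 3 with $g=3$, for which $1+\theta<1.64$. The set $\mathcal E(\Sigma)$ is a finite union of classes $\mathcal E_G(\Sigma)$ over tournaments, each with $d$ edges. Theorem 2 therefore bounds its dimension by $d/2=n(n-1)/4$. $\square$
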